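# Two-Stage Stochastic Linear Programs with Many Realizations at the Cost of One Small Linear Program per Realization

Claude

*Autonomous unpublished manuscript*

**Abstract**

The cutting plane algorithms of Ariyawansa and Jiang [3] solve a two-stage stochastic linear program with $K$ realizations in a number of arithmetic operations linear in $K$, but they solve every second-stage problem many times. We show that the cost of this repetition can be removed. Let $n$ bound the numbers of rows and columns in the two stages, and let the problem size, the data and some optimal solution be bounded by $2^L$. For $K\ge n^{0.256}$ we find a point that is feasible and optimal to within $2^{-L}$ in an expected $Kn^{2.372}L$ arithmetic operations. Factors subpolynomial in $n$ and polylogarithmic in the problem size are omitted. All second-stage data may be dense and random. This matches the bound of Cohen, Lee and Song [9] for $K$ *unrelated* linear programs of size $n$. With the same matrix multiplication exponents, the best earlier bound known to us is $Kn^{2.686}L$.

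The same cost per node holds for multistage programs in which every nonterminal node has at least $n^{0.256}$ successors. For a linear program of size $N$ with a given tree decomposition of width $\tau$, under the same assumptions and conventions, we reduce the bound $N\tau^{1.686}L$ of Gu and Song [12] to $N\tau^{1.466}L$, and to $N\tau^{1.5}L$ without randomization.

Key words: Stochastic programming, interior point methods, decomposition, fast matrix multiplication, treewidth.

## 1 Introduction

We study the two-stage stochastic linear program

$$
\begin{array}{rl}
\text{minimize} & c^{\mathsf T}x+\sum_{l=1}^K p^l(q^l)^{\mathsf T}y^l\\
\text{subject to} & Ax=b,\quad x\ge0,\\
& T^lx+M^ly^l=h^l,\quad y^l\ge0,\qquad l=1,2,\ldots,K,
\end{array}\tag{1}
$$

where $A\in\mathbb R^{m_1\times n_1}$, $T^l\in\mathbb R^{m_2\times n_1}$, $M^l\in\mathbb R^{m_2\times n_2}$, and $p^l$ is the probability of realization $l$. Put $n:=m_1+n_1+m_2+n_2$.

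For fixed $x$, problem (1) separates into $K$ linear programs (lp's). Solving them once gives one value of the expected recourse function. Cutting plane algorithms, beginning with that of Van Slyke and Wets [19], repeat this work in every iteration. Ariyawansa and Jiang [3] showed that $O(n_1L)$ iterations suffice when the trial points are volumetric centers. Their complexity is therefore linear in $K$, unlike that of the interior point algorithm of Birge and Qi [5].

It remains to determine the cost per realization. If all $T^l$ vanish, (1) consists of unrelated lp's, so the natural target is the cost of *one* lp of size $n$. We reach that target, as measured by the bound of [9], when $K$ is at least a small power of $n$.

Let $\omega$ be the exponent of matrix multiplication. Let $\alpha$ be the supremum of those $a$ for which an $n\times n^a$ matrix and an $n^a\times n$ matrix can be multiplied in $n^{2+o(1)}$ operations. Fix a constant $\omega_*$ with

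$$\max\{\omega,\ (5-\alpha)/2,\ 13/6\}\le\omega_*\le5/2. \tag{2}$$

Cohen, Lee and Song [9] solve one lp of size $n$ in $n^{\omega_*+o(1)}L$ operations; the term $13/6$ was later lowered in [14]. Since $\omega<2.372$ [2] and $\alpha>0.321$ [20], we may take $\omega_*=2.372$, and our numerical exponents refer to this choice. The recently announced bound $\omega\le9/4$ [18] would allow $\omega_*=2.34$.

Combining a modern cutting plane method [13] with [9] solves (1) in about $Kn^{1+\omega_*}L^2$ operations. Better bounds follow from the fact that (1) has treewidth $O(n)$. For lp's of size $N$ and treewidth $\tau$, Dong, Lee and Ye [11] obtained about $N\tau^2L$ operations, and Gu and Song [12] about $N\tau^{(\omega+1)/2}L$; see also [10]. The latter gives $Kn^{2.686}L$ for (1), the best general bound known to us. Methods for tall lp's [7] depend more favorably on $n_1$ in special cases such as simple recourse.

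We work with an lp in the form

$$\text{minimize } \hat c^{\mathsf T}z\quad\text{subject to}\quad \hat Az\ge\hat b, \tag{3}$$

writing each equation as two inequalities. Its *size* $N$ is the number of constraints plus the number of variables. We assume that

(A1) $N$ and the absolute values of the entries of $\hat A$, $\hat b$, $\hat c$ are at most $2^L$, and

(A2) (3) has a minimizer $z^*$ with $\|z^*\|_\infty\le2^L$.

A *$2^{-L}$-solution* is a point $z$ with $\hat c^{\mathsf T}z\le\hat c^{\mathsf T}z^*+2^{-L}$ whose constraint violations add up to at most $2^{-L}$. As in [3], we count exact arithmetic operations and do not consider bit complexity. A comparison, square root, exponential, logarithm or random bit counts as one operation. The notation $O^*$ hides factors polylogarithmic in $N$ and subpolynomial in the block size.

We use the following consequence of (2). For $k\le n$, a matrix product with dimensions $n,n,k$, in any order, costs

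$$O^*\big(n^2+n^{\omega_*-1/2}\sqrt k\big). \tag{4}$$

Indeed, the exponent for $k=n^a$ does not depend on the order of the dimensions, is convex in $a$ [17], and equals 2 for $a\le\alpha$. By (2) it is at most $\omega_*-1/2+a/2$ at $a=\alpha$ and at $a=1$, hence also in between. A nonsingular matrix of order $k$ can be inverted in $O^*(k^{\omega_*})$ operations [8].

We call (3) *nested of type* $(K_0,K_1,m,n)$, where $2\le n\le m$, if it comes with a rooted tree of depth $O(\log^2N)$ that has $K_0=O(N)$ nodes, $K_1\ge1$ of them inner nodes, and satisfies the following.

(N1) Every variable belongs to a node. Every constraint belongs to a leaf and involves only variables of that leaf and its ancestors.

(N2) A leaf has at most $m$ constraints and variables. The inner nodes on any path from the root have at most $n$ variables altogether.

(N3) An inner node has at most two inner children and at most $n$ children that are leaves.

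Our algorithm follows the central path of the whole lp, but does not carry out every step everywhere. Each subtree accumulates the steps owed to it in one short vector, and is visited only when their combined effect becomes noticeable. By the Cauchy–Schwarz inequality an average leaf is then visited only $O^*(\sqrt mL)$ times, as often as if it were solved alone. We also show that a visit costs $O^*(m^{\omega_*-1/2})$ on average, which for $\omega_*<5/2$ is less than one dense matrix–vector product.

Several ingredients come from earlier work.

- Path following with approximate scalings is due to [9,15,6]; see also [16].
- Its combination with nested elimination, and the dyadic rule for resetting scalings, appear in [11].
- Postponed low-rank updates are used in [9], and random estimates of a step in [15].
- Replacing a random test as soon as it fires is the sketch switching idea of [4].

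Our contributions are the delaying scheme with its count of visits, and a leaf procedure that retains the cost of [9] while the leaf receives dense displacements from its ancestors and reports exact Schur complements to them.

In §2 we describe the path-following algorithms. In §3 we implement them for nested lp's, assuming that the leaves can do certain work, and in §4 we show how that work is done. The applications are in §5.

## 2 A class of path-following algorithms based on approximate scalings

The material of this section is known in substance [9,6,16]. We prove the version that we need. Products, quotients and functions of vectors are taken componentwise, $\mathbf 1$ is a vector of ones, and $\|\cdot\|$ is the Euclidean norm.

### 2.1 The description of the algorithms

Put $U:=2^L$, $R:=U$ and $\Lambda:=3U^4$. We replace (3) by

$$
\begin{array}{rl}
\text{minimize} & \hat c^{\mathsf T}z+\Lambda\mathbf 1^{\mathsf T}\zeta\\
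\text{subject to} & \hat Az+\zeta\ge\hat b,\quad \zeta\ge0,\quad z\ge-R\mathbf 1,\quad -z\ge-R\mathbf 1 .
\end{array}\tag{5}
$$

Its constraint matrix $C$ has $\nu:=2N$ rows and full column rank. We write $s$ for the slack vector of a feasible point and $\pi$ for a dual feasible vector. The point $z$ can be read off from $s$. Let

$$\lambda:=200\ln(4\nu),\qquad \epsilon:=\frac1{100\lambda},\qquad \kappa:=\frac{\epsilon}{20\sqrt\nu}.$$

We call $(s,\pi,\mu)$ *centered* if $s,\pi,\mu$ are positive and

$$\Phi:=\sum_{i=1}^\nu\cosh(\lambda u_i)\le2\nu,\qquad\text{where } u:=s\pi/\mu-\mathbf 1 .$$

This implies $\|u\|_\infty\le1/200$. A *scaling* is a positive triple $(\bar s,\bar\pi,\bar\mu)$. It is *valid* if each component is within a factor $\exp(\epsilon)$ of the corresponding component of $(s,\pi,\mu)$. A scaling determines

$$\bar u:=\frac{\bar s\bar\pi}{\bar\mu}-\mathbf 1,\quad f:=\sinh(\lambda\bar u),\quad w:=\frac{\bar\pi}{\bar s},\quad g:=-\bar sf,\quad \theta:=\frac{\epsilon}{\sqrt{\nu+\|f\|^2}}. \tag{6}$$

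**Algorithm Class 1.**

Initialization:

Let $\mu:=\lambda R\Lambda U^2$, $z:=0$, $\zeta:=(2\mu/\Lambda)\mathbf 1$ and $c':=\hat c-(\Lambda/2)\hat A^{\mathsf T}\mathbf 1$. Give the four groups of constraints in (5) the multipliers $(\Lambda/2)\mathbf 1$, $(\Lambda/2)\mathbf 1$, $(\mu/R)\mathbf 1+c'/2$ and $(\mu/R)\mathbf 1-c'/2$.

Main Step (repeated at least until $2\nu\mu\le1/U$):

1. Choose a valid scaling and form (6).
2. Let $\xi$ minimize $\sum_iw_i(C\xi-\theta g)_i^2$, and put $r:=C\xi-\theta g$.
3. Set $s:=s+r+\theta g$, $\ \pi:=\pi-wr$ and $\mu:=(1-\kappa)\mu$.

Since $r+\theta g=C\xi$ and $C^{\mathsf T}(wr)=0$, a step preserves the linear equations defining primal and dual feasibility, even if the scaling is not valid.

### 2.2 The complexity of the algorithms

**Lemma 1** *If $(s,\pi,\mu)$ is centered and the scaling is valid, then the next iterate is centered. Moreover $\|\bar u\|_\infty\le0.006$, and $\rho:=r/\bar s$ satisfies $\|\rho\|^2+\theta^2\|f\|^2\le4\epsilon^2$.*

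PROOF. Validity gives $\|\bar u-u\|_\infty\le4\epsilon$, and hence $\|\bar u\|_\infty\le0.006$. Put $\sigma:=C\xi/\bar s$, so that $\sigma-\rho=-\theta f$. We have $\|\theta f\|\le\epsilon$ and $\sum_i\bar s_i\bar\pi_i\sigma_i\rho_i=\xi^{\mathsf T}C^{\mathsf T}(wr)=0$. Therefore

$$\|\sigma\|^2+\|\rho\|^2\le\frac{1.006}{0.994}\,\epsilon^2,$$

which proves the last assertion.

The new vectors $s+\bar s\sigma$ and $\pi-\bar\pi\rho$ are positive. Their product divided by $\mu$ is

$$(\mathbf 1+u)(\mathbf 1+\sigma\bar s/s)(\mathbf 1-\rho\bar\pi/\pi),$$

which differs from $\mathbf 1+u-\theta f$ by at most $0.006(\|\sigma\|+\|\rho\|)+\epsilon^2\le0.01\epsilon$ in norm. Division by $1-\kappa$ changes each component by at most $1.1\kappa$. The new value of $u$ is thus $u-\theta f+e$, with $\|e\|\le0.1\epsilon$.

Let $\Gamma:=\|\cosh(\lambda u)\|$ and $\bar\Gamma:=\|\cosh(\lambda\bar u)\|=\sqrt{\nu+\|f\|^2}$. From $\lambda\|\bar u-u\|_\infty\le0.04$ we obtain $\|\sinh(\lambda u)-f\|\le0.05\Gamma$ and $\bar\Gamma\ge0.95\Gamma$. Consequently

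$$\sinh(\lambda u)^{\mathsf T}(-\theta f+e)\le-\epsilon(\bar\Gamma-\nu/\bar\Gamma)+0.15\epsilon\Gamma\le-0.8\epsilon\Gamma+\epsilon\sqrt\nu .$$

Now use $\cosh(a+t)\le\cosh a+t\sinh a+t^2\cosh a$ for $|t|\le1/2$. The quadratic terms add up to at most $\lambda^2(1.1\epsilon)^2\Gamma\le0.02\lambda\epsilon\Gamma$. Since $\Gamma\ge\Phi/\sqrt\nu$, the new potential is at most

$$\Phi-\lambda\epsilon\Big(\frac\Gamma2-\sqrt\nu\Big)\le\Phi-\frac{\lambda\epsilon}{2\sqrt\nu}(\Phi-2\nu)\le2\nu.\qquad\square$$

**Theorem 2** *Under (A1) and (A2), every member of Algorithm Class 1 reaches $2\nu\mu\le1/U$ in $O(\lambda\sqrt\nu L)$ iterations. From then on $z$ is a $2^{-L}$-solution of (3).*

PROOF. Initially the products $s_i\pi_i$ are $\mu-\Lambda\hat b_i/2$, $\mu$ and $\mu\pm Rc'_j/2$. As $\|c'\|_\infty\le\Lambda U^2$, we have $\lambda\|u\|_\infty\le1$. Hence the initial point is centered, and by Lemma 1 so are all iterates. The iteration bound follows from the value of $\kappa$.

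When $2\nu\mu\le1/U$, the duality gap $s^{\mathsf T}\pi$ is at most $1/U$. Since $(z^*,0)$ is feasible for (5),

$$\hat c^{\mathsf T}z+\Lambda\mathbf 1^{\mathsf T}\zeta\le\hat c^{\mathsf T}z^*+1/U .$$

This gives the bound on the objective, and also $\mathbf 1^{\mathsf T}\zeta\le(2U^3+1)/\Lambda\le1/U$. $\square$

The same algorithms solve the standard form problem $\max\{\hat b^{\mathsf T}\pi:\hat A^{\mathsf T}\pi=\hat c,\ \pi\ge0\}$, which is the orientation used in [11,12]. Suppose that it has an optimal solution $\pi^*\le U\mathbf 1$, and interchange the values of $R$ and $\Lambda$. The final multipliers of the first group in (5) then satisfy $0\le\pi\le U\mathbf 1$ and

$$\hat b^{\mathsf T}\pi-R\|\hat A^{\mathsf T}\pi-\hat c\|_1\ge\hat b^{\mathsf T}\pi^*-1/U .$$

They are therefore optimal and feasible to within $1/U$.

## 3 An algorithm for nested linear programs based on delayed steps

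Let (3) be nested. Place $\zeta_i$ and its bound in the leaf of constraint $i$, and place the bounds on the variables of a leaf in that leaf. Place the bounds on the variables of an inner node in a new leaf attached to it. Then (5) is nested, with the parameters increased by constant factors only, and we keep their names. Let $H$ be the largest number of nodes on a path from the root, and put $\beta:=\epsilon/(20H)$.

### 3.1 The description of the algorithm

Fix a scaling and a node $v$. An *input* for $v$ is a vector $a=(\xi,\theta)$, where $\xi$ is a displacement of the variables of the proper ancestors of $v$ and $\theta$ is any scalar. It has at most $n+1$ components.

Extend $\xi$ to the variables of the subtree of $v$ so as to minimize $\sum_iw_ir_i^2$, where $r_i:=(C\xi-\theta g)_i$ and $i$ ranges over the rows of that subtree. The minimizer is unique, because the subtree contains a bound on each of its variables. The residual $r=r_v(a)$ is linear in $a$. The *effect* of $a$ is to add $r+\theta g$ to $s$ and $-wr$ to $\pi$ on these rows. Define a symmetric matrix $G_v$ and the *size* $\|a\|_v$ by

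$$a^{\mathsf T}G_va=\sum_iw_ir_i^2,\qquad \|a\|_v^2:=\sum_i(r_i/\bar s_i)^2+\theta^2\gamma_v,\qquad \gamma_v:=\sum_if_i^2 .$$

The size is a seminorm. For fixed $\bar\mu$, all these objects depend only on the scaling within the subtree.

For an inner node $v$, let $F_v$ be the sum of the matrices $G_{v'}$ of its children. Partition it so that index 1 refers to the input of $v$ and index 2 to the variables of $v$. By (N1), $F_{22}$ is positive definite, and the minimizing displacement of the variables of $v$ and the matrix $G_v$ are

$$\xi_v=-F_{22}^{-1}F_{21}a,\qquad G_v=F_{11}-F_{12}F_{22}^{-1}F_{21}. \tag{7}$$

The effect of $a$ at $v$ equals the effect of $(a,\xi_v)$ at all children of $v$. The effect of the input $\theta$ from (6) at the root is exactly one step of Algorithm Class 1.

Every node keeps a *balance* $a_v$, the sum of the inputs that it has received but not yet processed. An inner node stores $F_v$, $F_{22}^{-1}$, $G_v$ and $\gamma_v$, and estimates $\|a\|_v^2$ by $a^{\mathsf T}G_va/\bar\mu+\theta^2\gamma_v$. Since $w_ir_i^2/\bar\mu=(1+\bar u_i)(r_i/\bar s_i)^2$, this estimates the size to within a factor 2 whenever Lemma 1 applies.

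A leaf keeps, implicitly, *recorded values* of $s_i$ and $\pi_i$ for its rows. It is expected to do the following.

(a) Estimate the size of its balance to within a factor 2, in $O^*(n)$ operations.

(b) Carry out a *visit*, given that its balance has size at most $3\epsilon$. The leaf adds the effect of the balance to its recorded values. It then resets $\bar s_i,\bar\pi_i$ for some number $k$ of rows, so that all recorded values are within a factor $\exp(\epsilon/2)$ of the scaling. It returns the new $\gamma_v$, and the change of $G_v$ as a product $XY^{\mathsf T}$ whose *width* (number of columns of $X$) is at most $k+2$.

(c) Produce all recorded values on request, in $O(m^2)$ operations.

We group the iterations into *phases* of $S:=\lfloor10\sqrt\nu\rfloor$ iterations each. In §4 we show that a leaf visited $V$ times in a phase, with $k_1,\ldots,k_V$ resets, can achieve

$$\sum_{t=1}^V\sqrt{k_t+2}=O^*(V),\qquad\text{cost of setup and visits}=O^*\big(m^{\omega_*}+Vm^{\omega_*-1/2}\big). \tag{8}$$

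The recorded values and the changes of $G_v$ are always exact. The other guarantees rely on random estimates, and we say that a leaf *fails* if one of these is inaccurate.

**Algorithm 2** (one phase).

Initialization:

Set $(\bar s,\bar\pi,\bar\mu):=(s,\pi,\mu)$ and set all balances to zero. Set up the leaves, and compute the data of the inner nodes from the bottom up.

Main Step:

1. For $t=1,2,\ldots,S$: set $a_{\rm root}:=\epsilon/\sqrt{\nu+\gamma_{\rm root}}$, visit the root, and set $\mu:=(1-\kappa)\mu$.
2. Pass all balances down to the leaves by (7), record their effects without resets, and read off $s$ and $\pi$.

A visit to a node $v$ has two cases.

Case 1. $v$ is a leaf. Do (b) and set $a_v:=0$.

Case 2. $v$ is an inner node. Compute $\xi_v$ from $a_v$ by (7), add $(a_v,\xi_v)$ to the balance of every child, and set $a_v:=0$. Visit each child whose balance has estimated size at least $\beta$. Then update the data of $v$ from the changes returned by these children, and return $\gamma_v$ and the change of $G_v$.

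### 3.2 The complexity of the algorithm

**Lemma 3** *Suppose that $F_v$ changes by a product $XY^{\mathsf T}$ of width $k$. Then the matrices stored at $v$ can be updated, and the change of $G_v$ written as a product of width at most $k$. The cost is $O^*(n^2+n^{\omega_*-1/2}\sqrt k)$ if $k\le n+1$, and $O^*(kn^{\omega_*-1})$ otherwise.*

PROOF. If $k>n+1$, multiply the factors in square blocks and replace $(X,Y)$ by $(XY^{\mathsf T},I)$. We may thus assume $k\le n+1$.

The matrix $\Xi:=(I+Y_2^{\mathsf T}F_{22}^{-1}X_2)^{-1}$ exists because both the old and the new $F_{22}$ are nonsingular. By Woodbury's formula, $F_{22}^{-1}$ changes by $-F_{22}^{-1}X_2\Xi Y_2^{\mathsf T}F_{22}^{-1}$, and $G_v$ changes by

$$(X_1-F_{12}F_{22}^{-1}X_2)\,\Xi\,(Y_1-F_{12}F_{22}^{-1}Y_2)^{\mathsf T}.$$

To verify the latter, first eliminate $F_{12}$ and $F_{21}$ by block row and column operations, which preserve both Schur complements. The cost follows from (4). $\square$

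**Lemma 4** *Suppose that a phase starts at a centered point. As long as no leaf has failed, Algorithm 2 performs iterations of Algorithm Class 1 with valid scalings, and every visited node has a balance of size at most $3\epsilon$.*

PROOF. The scaling in the subtree of $v$ changes only during a visit to $v$, after the balance of $v$ has been processed. Thus the effect and the size of an unprocessed balance never change. By linearity and (7), the current $s$ and $\pi$ on the rows of a leaf equal its recorded values plus the effects of the balances on its path to the root.

We show by induction that between iterations the iterate is centered, the scaling is valid, and all balances have size at most $2\beta$. This holds initially.

By Lemma 1 the next iterate is centered and the input at the root has size at most $2\epsilon$. Passing an input to a child does not increase its size. Hence every balance during the iteration has size at most $2\epsilon+2\beta H\le3\epsilon$. Afterwards each balance is unchanged, or is zero, or has estimated size less than $\beta$. In all cases its size is at most $2\beta$.

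It follows that $s_i$ differs from its recorded value by at most $2\sqrt2\beta H\bar s_i\le0.15\epsilon\bar s_i$, and similarly for $\pi_i$. Together with (b), this shows that $\bar s$ and $\bar\pi$ are valid. Finally $\bar\mu$ is valid because $(1-\kappa)^S\ge1-\epsilon/2$. $\square$

**Lemma 5** *In a phase that starts at a centered point and has no failure, there are $O^*(K_0\sqrt m)$ visits to leaves and $O^*(\sqrt{mK_0K_1})$ visits to inner nodes.*

PROOF. Let $a_{v,t}$ be the input that $v$ would receive from iteration $t$ alone if nothing were delayed. Let $\sigma_{v,t}$ be its size under the scaling of that iteration. Each row lies in at most $H$ subtrees, so Lemma 1 gives

$$\sum_{v\text{ leaf}}\sigma_{v,t}^2\le4\epsilon^2,\qquad\sum_{v\text{ inner}}\sigma_{v,t}^2\le4\epsilon^2H .$$

When $v$ is visited, all its ancestors have just emptied their balances. So $a_v$ is the sum of the $a_{v,t}$ over the iterations since the previous visit to $v$, or since the start of the phase. The scaling in its subtree was constant during these iterations. If $v$ is not the root, then $\|a_v\|_v\ge\beta/2$ at a visit. By the triangle inequality, $v$ is therefore visited at most $(2/\beta)\sum_t\sigma_{v,t}$ times.

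By the Cauchy–Schwarz inequality there are at most $80HS\sqrt{K_0}$ visits to leaves and at most $S+80HS\sqrt{HK_1}$ visits to inner nodes. It remains to note that $S=O(\sqrt{mK_0})$. $\square$

**Theorem 6** *Let (3) be nested of type $(K_0,K_1,m,n)$ and satisfy (A1) and (A2). There is a randomized algorithm whose output is always a $2^{-L}$-solution and whose expected number of arithmetic operations is*

$$O^*\big((K_0m^{\omega_*}+n^2\sqrt{mK_0K_1})\,L\big).$$

*If every node has $O(1)$ children, a deterministic algorithm finds such a solution in $O^*(K_0m^{5/2}L)$ operations.*

PROOF. Consider a phase without failure. Its initialization and final step cost $O^*(K_0m^{\omega_*})$. By (8) and Lemma 5, so do all visits to leaves.

At a visit to an inner node, passing down the balance and estimating the sizes cost $O^*(n^2)$, by (N3) and (a). Let $k'_1,k'_2,\ldots$ be the widths returned by the leaves below it during this visit. Each is $O(m)$. By Lemma 3 widths never increase, so the change of $F_v$ has width $k\le\sum_jk'_j$. We have

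$$\sqrt k\le\sum_j\sqrt{k'_j},\qquad k\le O(\sqrt m)\sum_j\sqrt{k'_j}.$$

In either case of Lemma 3, the update thus costs $O^*(n^2+m^{\omega_*-1/2}\sum_j\sqrt{k'_j})$. A visit to a leaf occurs in at most $H$ such sums. By (8) and Lemma 5, the whole phase costs $O^*(K_0m^{\omega_*}+n^2\sqrt{mK_0K_1})$.

We abandon a phase and repeat it from its starting point if it produces a nonpositive scaling or estimated component, exceeds this bound, or ends at a point that is not centered. By Lemma 4 and Lemma 8 below, each attempt is accepted with probability at least $1/2$. The feasibility equations hold in any case. Therefore the proof of Theorem 2 applies after $O(\lambda L)$ accepted phases.

For the deterministic algorithm use the exact leaves described at the end of §4. They add $O(n^2)$ operations to each estimate (a) and $O^*(m^2)$ to each visit to a leaf. Lemma 5 then gives the stated bound. $\square$

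## 4 The work of a leaf

Fix a leaf. Write its rows of $C$ as $[T,M]$, where $M$ contains the columns of its own variables. In this section $s,\pi,w,g$ and the related vectors are restricted to these rows. With $W:=\operatorname{diag}(w)$, put

$$\Pi:=W-WM(M^{\mathsf T}WM)^{-1}M^{\mathsf T}W,\qquad E:=[I,T]^{\mathsf T}\,\Pi\,[I,T].$$

The symmetric matrix $E$ has order $O(m)$. It is computed at the start of a phase in $O^*(m^{\omega_*})$ operations. A subscript "top" denotes the components indexed by the rows of the leaf. For an input $a=(\xi,\theta)$ and $p:=(-\theta g,\xi)$ we have

$$wr=(Ep)_{\rm top},\qquad\rho:=r/\bar s=(Ep)_{\rm top}/\bar\pi,\qquad G_v=[T,-g]^{\mathsf T}\Pi[T,-g]. \tag{9}$$

If the columns of $Z$ form a basis of the null space of $M^{\mathsf T}$, then $\Pi=Z(Z^{\mathsf T}W^{-1}Z)^{-1}Z^{\mathsf T}$. Suppose that $W^{-1}$ changes by a diagonal matrix $\Delta$ on a set $J$ of rows and remains positive definite. By Woodbury's formula, $E$ becomes

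$$E-E_{\cdot J}\,\Omega\,E_{J\cdot},\qquad\Omega:=(I+\Delta E_{JJ})^{-1}\Delta . \tag{10}$$

### 4.1 The description of the work

Let $\ell:=1+\lceil\log_2S\rceil$ and $\delta:=\epsilon/(8\ell)$. Let $D$ be the least power of two that is at least $m^{1/3}$. Put $\chi:=\lceil c_0D\delta^{-2}\ln\nu\rceil$ and $\chi':=\lceil c_0\ln\nu\rceil$, where $c_0$ is a sufficiently large constant. Number the visits of the leaf in the phase $t=1,2,\ldots$.

The leaf is *rebuilt* at $t=0$ and at the end of every $D$th visit. A superscript 0 denotes a value at the last rebuilding. We store $E^0$, the set $J$ of rows reset since then, and the matrices $\Delta$ and $\Omega$ that turn $E^0$ into the current $E$ by (10). The recorded values are kept as

$$\pi=\pi^0-(E^0y)_{\rm top},\qquad s=s'+(E^0y)_{\rm top}/w^0, \tag{11}$$

where $y$ and $s'$ are stored explicitly. One recorded value can thus be computed in $O(m)$ operations, which gives (c).

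At a rebuilding we compute all recorded values, form the current $E$ explicitly, and set $y:=0$, $s':=s$ and $J:=\emptyset$. We also draw $D(\chi+\chi')$ independent vectors $\varphi$ of random signs. We compute $E^0(g^0,0)$ and, by matrix multiplication, all the vectors $E^0(\varphi/\bar\pi^0,0)$.

Visit $t$, with balance $a=(\xi,\theta)$, has five steps.

**Step 1 (recording).** Obtain $\tilde p$ by subtracting $\Omega(E^0p)_J$ from the components of $p$ in $J$. By (10), $Ep=E^0\tilde p$. Add $\tilde p$ to $y$. Add $\theta g$ to $s'$, and add $\Delta(E^0\tilde p)_J$ to its components in $J$. By (9), this updates (11) exactly.

**Step 2 (estimating).** For rows in $J$, use the exact recorded values. Let $\rho'$ be $\rho$ with its components in $J$ replaced by zero. For $\chi$ unused sign vectors compute

$$\varphi^{\mathsf T}\rho'=\big(E^0(\varphi/\bar\pi^0,0)\big)^{\mathsf T}\tilde p-\sum_{i\in J}\varphi_i(E^0\tilde p)_i/\bar\pi_i^0,$$

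and put $\hat\rho:=\chi^{-1}\sum_\varphi\varphi\,(\varphi^{\mathsf T}\rho')$. For $i\notin J$, add $\bar s_i\hat\rho_i+\theta g_i$ to the running estimate of $s_i$, and add $-\bar\pi_i\hat\rho_i$ to that of $\pi_i$. The running estimates start from the exact values at each rebuilding.

**Step 3 (resetting).** Select row $i$ if, for some $j\ge0$ with $2^j\mid t$, the logarithm of the estimate of $s_i$ or of $\pi_i$ has changed by at least $\delta$ since visit $t-2^j$. Let $J'$ be the set of the $k_t$ selected rows. For these rows, reset $\bar s_i$ and $\bar\pi_i$ to the exact recorded values, and recompute $w_i$, $f_i$ and $g_i$. Recompute $\gamma_v$.

**Step 4 (reporting).** The rows $J'$ of the matrix $E$ as it was before Step 3 are

$$E_{J'\cdot}=E^0_{J'\cdot}-E^0_{J'J}\,\Omega\,E^0_{J\cdot}. \tag{12}$$

Applying (10) to $J'$ gives the change of $E$, and hence of its block $T^{\mathsf T}\Pi T$, as a product of width $k_t$. Set $J:=J\cup J'$ and recompute $\Delta$ and $\Omega$. If $D\mid t$, rebuild.

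The vector $g$ differs from $g^0$ only on $J$. So $E(g,0)$ can be obtained from $E^0(g^0,0)$, the columns $E^0_{\cdot J}$ and (10). By (9) this gives the last row and column of $G_v$, whose change has width at most 2.

**Step 5 (preparing the test).** For $\chi'$ unused sign vectors compute $E(\varphi/\bar\pi,0)$ in the same way. By (9) this gives the at most $n+1$ coefficients of each linear function $a\mapsto\varphi^{\mathsf T}\rho$. Until the next visit, estimate $\|a\|_v^2$ by

$$\frac1{\chi'}\sum_\varphi(\varphi^{\mathsf T}\rho)^2+\theta^2\gamma_v .$$

One such estimate costs $O^*(n)$, as (a) requires. Step 5 is also performed at $t=0$.

The leaf *fails* if an estimate of a size is wrong by more than a factor 2, or an estimate in Step 2 is wrong by more than a factor $\exp(\delta/4)$.

### 4.2 The complexity of the work

**Lemma 7** *As long as the leaf has not failed and its balances at visits have size at most $3\epsilon$, it satisfies (b) and (8).*

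PROOF. Suppose that a row was last reset at visit $t_0$, with $t_0=0$ if it has not been reset. The interval $(t_0,t]$ is a union of at most $2\ell$ disjoint intervals $(t'-2^j,t']$ with $2^j\mid t'$. The row was not selected at any of these times $t'$. So the logarithms of its recorded values changed by at most $3\delta/2$ on each interval, and by at most $3\ell\delta<\epsilon/2$ in total. This proves (b).

One visit changes the vector of logarithms of the recorded values by at most 1 in norm, since the balance has size at most $3\epsilon$. A row selected on account of $j$ has a true change of at least $\delta/2$ over $2^j$ visits. There are at most $4^{j+1}/\delta^2$ such rows. If $2^{j(t)}$ is the largest power of two dividing $t$, it follows that

$$k_t\le6\cdot4^{j(t)}/\delta^2 .$$

Since $\sum_{t\le V}2^{j(t)}\le\ell V$, we obtain the first part of (8). Since $\sum_{0<t<D}4^{j(t)}\le D^2/2$, at the start of any visit we have

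$$|J|\le d:=\min\{m,\lceil3D^2/\delta^2\rceil\}=O^*(m^{2/3}).$$

The same bound holds for $|J\cup J'|$ when $D\nmid t$.

Consider first a visit with $D\nmid t$. Its vector operations cost $O^*(md+m\chi)=O^*(m^{5/3})$. Products and inverses of matrices of order at most $d$ cost $O^*(d^{\omega_*})=O^*(m^{5/3})$. The remaining products in Step 4 have dimensions at most $k_t,d,m$. Splitting the last dimension into blocks of length $d$ and using (4), we bound their cost by

$$O^*\Big(\frac md\big(d^2+d^{\omega_*-1/2}\sqrt{k_t}\big)\Big)=O^*\big(m^{5/3}+m^{\omega_*-1/2}\sqrt{k_t}\big).$$

Now let $D\mid t$. Every matrix product, including the one with the new sign vectors, has two dimensions $O(m)$ and a third dimension $O^*(m^{2/3}+k_t)$. The matrices inverted have order at most $\min\{m,d+k_t\}$. By (4), the visit costs

$$O^*\big(m^2+m^{\omega_*-1/2}(m^{1/3}+\sqrt{k_t})\big).$$

There are at most $V/D$ such visits. Summing over all visits, and using the first part of (8) and $5/3\le\omega_*-1/2$, proves the second part. $\square$

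The inputs of a leaf depend on earlier random choices, so the probability of failure needs some care.

**Lemma 8** *If $c_0$ is sufficiently large, then in a phase that starts at a centered point no leaf fails, with probability at least $1/2$.*

PROOF. We bound the probability of a first failure. Note that a sign vector has no influence on the iterates before it is used in Step 2 or Step 5.

Consider Step 2. For a row $i\notin J$, the scaling has not changed since the last rebuilding. The errors in the estimates of $s_i$ and $\pi_i$ are therefore $\bar s_i\eta_i$ and $-\bar\pi_i\eta_i$, where $\eta_i$ is a sum of at most $D$ terms

$$\hat\rho_i-\rho'_i=\frac1\chi\sum_\varphi\sum_{j\ne i}\varphi_i\varphi_j\rho'_j .$$

Stop this sum once a failure has occurred. By Lemmas 4 and 7, each remaining term has $\|\rho'\|\le1$, and the recorded values are then within a factor $1.01$ of the scaling. Hence the estimates are accurate if $|\eta_i|\le\delta/8$.

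Given the past, each term is a linear combination of independent random signs whose squared coefficients add up to at most $1/\chi$. Its conditional moment generating function is thus at most $x\mapsto\exp(x^2/(2\chi))$. Multiplying these bounds and applying Markov's inequality gives

$$\Pr\{|\eta_i|>\delta/8\}\le2\exp\Big(-\frac{\chi\delta^2}{128D}\Big)\le2\nu^{-c_0/128}.$$

There are at most $\nu S$ pairs of a row and a visit.

Next fix one leaf and one execution of Step 5, and condition on all other random choices. Consider the hypothetical continuation of the phase in which that leaf is never visited again, stopped if it becomes undefined. It presents at most $S$ balances to the test, and these do not depend on the $\chi'$ sign vectors of the test. The actual computation agrees with this continuation up to and including the moment when the test first calls for a visit. After that the test is discarded. So every balance actually tested belongs to this fixed list.

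For a fixed $\rho$, the mean of $(\varphi^{\mathsf T}\rho)^2$ over $\chi'$ independent sign vectors lies between $\frac12\|\rho\|^2$ and $\frac32\|\rho\|^2$, except with probability at most $2\exp(-\chi'/24)$ [1]. There are at most $K_0(S+1)$ executions of Step 5. Since $K_0$ and $S$ are $O(\nu)$, a union bound completes the proof. $\square$

The work of a leaf can also be done exactly. Take $D:=1$, draw no sign vectors, compute all recorded values in Step 2, and estimate sizes from $G_v$ as an inner node does. No failure is then possible, and the proof of Lemma 7 applies with $O^*(m^2)$ additional operations per visit.

## 5 Application to stochastic linear programs

We begin with multistage programs. Such a program has a scenario tree. Each node has its own variables and constraints, and its constraints involve only its own variables and those of its predecessor.

**Theorem 9** *Suppose that the scenario tree has $K$ nodes, of which $K'\ge1$ are nonterminal, and that each node has at most $n$ variables and constraints. If the equivalent lp satisfies (A1) and (A2), a $2^{-L}$-solution can be found in an expected*

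$$O^*\big((Kn^{\omega_*}+n^{5/2}\sqrt{KK'})\,L\big)$$

*arithmetic operations. This is $O^*(Kn^{\omega_*}L)$ if every nonterminal node has at least $n^{5-2\omega_*}$ successors.*

PROOF. The nonterminal nodes form a tree. Choose as the new root a node whose removal leaves components with at most half of the nodes, and treat the components recursively. The resulting tree has depth $O(\log K)$. Of any two nodes that were adjacent, one is now an ancestor of the other. Each of these nodes keeps its variables.

For every node of the scenario tree create a leaf that holds its constraints, and also its variables if it is terminal. Attach the leaf of a terminal node to its predecessor. Attach the leaf of a nonterminal node to that node or to its predecessor, whichever is lower in the new tree. Now (N1) holds, and (N2) holds with both size parameters $O(n\log K)$.

To obtain (N3), collect the leaves of each node in groups of at most $n$ under new inner nodes without variables. Then join each family of inner children to its parent by a balanced binary tree of further such nodes. The final tree has $O(K)$ nodes, $O(K'+K/n)$ inner nodes and depth $O(\log^2K)$.

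Theorem 6 gives the bound, since the term $K/n$ contributes only $O^*(Kn^2L)$. Under the last hypothesis, $K'\le K/n^{5-2\omega_*}$. $\square$

**Theorem 10** *Let problem (1) satisfy (A1) and (A2). Put $n:=m_1+n_1+m_2+n_2$ and $N':=m_1+n_1+K(m_2+n_2)$. A $2^{-L}$-solution can be found in an expected*

$$O^*\big((N'n^{\omega_*-1}+n^2\sqrt{N'})\,L\big)$$

*arithmetic operations. If $K\ge n^{5-2\omega_*}$, this is $O^*(Kn^{\omega_*}L)$.*

PROOF. Merge the realizations into groups of $\lceil n/(m_2+n_2)\rceil$, the last group possibly smaller. We obtain a scenario tree with one nonterminal node and $O(N'/n)$ nodes, each of size $O(n)$. Apply Theorem 9. The last assertion follows from $N'\le Kn$. $\square$

Scenario trees with little branching are covered by a more general result. By a *tree decomposition of width $\tau$* of (3) we mean a tree of $O(N)$ sets of variables, called bags, with three properties. Each bag has at most $\tau+1$ elements, the variables of each constraint lie in a specified bag, and the bags containing any given variable form a nonempty subtree.

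**Theorem 11** *Let (3) satisfy (A1) and (A2), and let a tree decomposition of width $\tau\ge1$ be given. A $2^{-L}$-solution can be found in an expected $O^*(N\tau^{2-2/(2\omega_*-1)}L)$ arithmetic operations, and deterministically in $O^*(N\tau^{3/2}L)$ operations.*

PROOF. Regard the constraints and variables as $N$ items, each assigned to a bag that contains the variables occurring in it. Fix $m\ge2$.

Given a set of more than $m$ items, choose a bag whose removal leaves components carrying at most half of them each. Regard the items of each component as one class, and each item of the chosen bag as a class by itself. The classes can be combined into two parts, each with between one third and two thirds of the items. A variable occurring in both parts lies in the chosen bag. Repeat on each part, using the subtree formed by its components and the chosen bag.

In $O^*(N\tau)$ operations this produces a binary tree of depth $O(\log N)$ with $O(1+N/m)$ nodes and at most $m$ items in each leaf. Let each variable belong to the lowest common ancestor of the leaves in whose items it occurs. An inner node then has at most $\tau+1$ variables. Choose $n=O(\tau\log N)$ to bound their total along a path. If $n\le m<N$, the lp is nested with $K_0,K_1=O(N/m)$, and Theorem 6 gives the bound

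$$O^*\big(N(m^{\omega_*-1}+\tau^2m^{-1/2})L\big).$$

If $N\le m$, use instead a single leaf of size $N$ below a root without variables. The cost is then $O^*(N^{\omega_*}L)$, which is within the same bound.

Now take $m:=\max\{n,\lceil\tau^{4/(2\omega_*-1)}\rceil\}$. For the deterministic bound take $m:=n$ and use the second part of Theorem 6. $\square$

In particular, a multistage program as in Theorem 9 can be solved in an expected $O^*(Kn^{2.466}L)$ operations whatever the shape of its tree. We have not obtained the bound $O^*(N\tau^{\omega_*-1}L)$ for all tree decompositions, and we do not know whether the condition on $K$ in Theorem 10 can be removed.

We close by collecting the bounds for problem (1). They are stated for $\omega_*=2.372$ and $K\ge n^{0.256}$, with every block dimension bounded by $n$. The entries for cutting plane algorithms include the factor $L$ in the cost of an oracle call. The precise definitions of $L$ and of a solution vary between the sources.

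| Algorithm | Arithmetic operations |
|---|---|
| Birge and Qi [5] | $O((K^2n^3+Kn^4)L)$ |
| Ariyawansa and Jiang [3], volumetric centers | $O(Kn^4L^2)$ |
| Cutting planes [13], with [9] as oracle | $O^*(Kn^{3.372}L^2)$ |
| Dong, Lee and Ye [11] | $O^*(Kn^3L)$ |
| Gu and Song [12] | $O^*(Kn^{2.686}L)$ |
| Theorem 11, deterministic | $O^*(Kn^{2.5}L)$ |
| Theorem 10, randomized | $O^*(Kn^{2.372}L)$ |
| For comparison, $K$ unrelated lp's by [9] | $O^*(Kn^{2.372}L)$ |

## References

[1] D. Achlioptas, Database-friendly random projections: Johnson–Lindenstrauss with binary coins, *Journal of Computer and System Sciences* **66** (2003) 671–687.

[2] J. Alman, R. Duan, V. Vassilevska Williams, Y. Xu, Z. Xu and R. Zhou, More asymmetry yields faster matrix multiplication, in: *Proceedings of the ACM–SIAM Symposium on Discrete Algorithms* (2025).

[3] K. A. Ariyawansa and P. L. Jiang, Polynomial cutting plane algorithms for two-stage stochastic linear programs based on ellipsoids, volumetric centers and analytic centers, manuscript, Washington State University (Pullman, WA, first version 1996).

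[4] O. Ben-Eliezer, R. Jayaram, D. P. Woodruff and E. Yogev, A framework for adversarially robust streaming algorithms, *Journal of the ACM* **69** (2022).

[5] J. R. Birge and L. Qi, Computing block-angular Karmarkar projections with applications to stochastic programming, *Management Science* **34** (1988) 1472–1479.

[6] J. van den Brand, A deterministic linear program solver in current matrix multiplication time, in: *Proceedings of the ACM–SIAM Symposium on Discrete Algorithms* (2020).

[7] J. van den Brand, Y. T. Lee, A. Sidford and Z. Song, Solving tall dense linear programs in nearly linear time, in: *Proceedings of the ACM Symposium on Theory of Computing* (2020).

[8] J. R. Bunch and J. E. Hopcroft, Triangular factorization and inversion by fast matrix multiplication, *Mathematics of Computation* **28** (1974) 231–236.

[9] M. B. Cohen, Y. T. Lee and Z. Song, Solving linear programs in the current matrix multiplication time, *Journal of the ACM* **68** (2021).

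[10] S. Dong, G. Goranci, L. Li, S. Sachdeva and G. Ye, Fast algorithms for separable linear programs, in: *Proceedings of the ACM–SIAM Symposium on Discrete Algorithms* (2024).

[11] S. Dong, Y. T. Lee and G. Ye, A nearly-linear time algorithm for linear programs with small treewidth: a multiscale representation of robust central path, in: *Proceedings of the ACM Symposium on Theory of Computing* (2021).

[12] Y. Gu and Z. Song, A faster small treewidth SDP solver, arXiv:2211.06033 (2022).

[13] H. Jiang, Y. T. Lee, Z. Song and S. C. Wong, An improved cutting plane method for convex optimization, convex-concave games, and its applications, in: *Proceedings of the ACM Symposium on Theory of Computing* (2020).

[14] S. Jiang, Z. Song, O. Weinstein and H. Zhang, A faster algorithm for solving general LPs, in: *Proceedings of the ACM Symposium on Theory of Computing* (2021).

[15] Y. T. Lee, Z. Song and Q. Zhang, Solving empirical risk minimization in the current matrix multiplication time, in: *Proceedings of the Conference on Learning Theory* (2019).

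[16] Y. T. Lee and S. S. Vempala, Tutorial on the robust interior point method, arXiv:2108.04734 (2021).

[17] G. Lotti and F. Romani, On the asymptotic complexity of rectangular matrix multiplication, *Theoretical Computer Science* **23** (1983) 171–185.

[18] OpenAI, An upper bound of 9/4 for the matrix multiplication exponent, preprint, github.com/openai/math (2026).

[19] R. M. Van Slyke and R. J.-B. Wets, L-shaped linear programs with applications to optimal control and stochastic programming, *SIAM Journal on Applied Mathematics* **17** (1969) 638–663.

[20] V. Vassilevska Williams, Y. Xu, Z. Xu and R. Zhou, New bounds for matrix multiplication: from alpha to omega, in: *Proceedings of the ACM–SIAM Symposium on Discrete Algorithms* (2024).
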